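# Min-Merge: Sharp and Minimax Recovery of the River Direction from Pre-Training Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-Merge (Zhou et al., 2026) extrapolates along the first principal component of averaged checkpoints. Its main theorem states that this component aligns with the river of a river-valley loss, provided a signal-to-noise ratio exceeds one and the sample covariance concentrates. We remove the concentration hypothesis and determine the error of this estimator **up to universal constants**, for every dimension, spectrum, checkpoint interval and pair of window sizes. We then compare it with all other estimators. Under isotropic gradient noise, PCA with equal merging and PCA windows attains the minimax rate. Under the original mountain-only noise, a tuning-free rule that we call **Min-Merge** is exactly minimax, is at least as accurate as PCA on every trajectory, and can converge polynomially faster. The optimality results assume constant drift. We also extend the PCA guarantee to curved, non-quadratic valleys with non-Gaussian noise.

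## 1 Introduction

Averaging late checkpoints is a cheap way to improve a language model (Kaddour, 2022; Li et al., 2025). Zhou et al. (2026) observed that consecutive averages lie close to a line, and that continuing along this line lowers the loss further.

They explain this in the river-valley model of Wen et al. (2024). Let $\hat u_1$ be the first principal component of $K$ sliding averages of $N$ checkpoints each, and let $v$ be the river direction. Their Theorem 5.4 gives $\sin\angle(\hat u_1,v)\le C/(\rho-1)$ when a signal-to-noise ratio $\rho$ exceeds one. The formal version, Theorem C.7, shows that $C$ contains the sampling error of the covariance matrix, and that error is not estimated. It is the main unknown, because the covariance is formed from four overlapping averages in a space of enormous dimension. This leaves a basic question open:

> *How accurately do saved checkpoints determine the river direction, and does merging followed by PCA reach that accuracy?*

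We give three answers.

- **The sharp error of merged PCA.** Theorem 4.1 gives explicit upper bounds for any river profile and a matching lower bound for constant drift. No condition on $\rho$ is needed when $K\le 2N$, which covers the Extra-Merge configurations used in practice.
- **Optimality over all estimators.** Theorem 4.3 determines the minimax rate under isotropic noise. Theorem 5.1 gives an exactly minimax estimator under mountain-only noise.
- **General valleys.** Theorem 4.4 drops straightness, quadratic mountains, Gaussian noise and stationarity.

## 2 Related Works

**Model Merging in Pre-training.** Iterate averaging was analyzed by Polyak & Juditsky (1992) and popularized in deep learning by Izmailov et al. (2018). Our model and PCA estimator are those of Zhou et al. (2026), and we know of no later improvement of their alignment theorem. Recent theory has other targets. Huang et al. (2026) decompose the loss of merges across runs. Wang et al. (2026) find the minimax order for reconstructing the endpoint of a different schedule from a deterministic history.

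**PCA of Trajectories.** Antognini & Sohl-Dickstein (2018) describe the principal components of high-dimensional random walks and Ornstein–Uhlenbeck processes. A drifting coordinate with a stationary complement is also a cointegrated time series. Superconsistent estimation and PCA estimators are classical in that setting, asymptotically and in fixed dimension (Johansen, 1991; Harris, 1997). Our bounds hold for finite samples, uniformly in dimension and mixing time.

**Tools.** Min-Merge solves the least-norm subproblem of Anderson acceleration (Anderson, 1965; Scieur et al., 2016). Our contribution is its statistical optimality for the river direction. The lower bound in Theorem 4.3 uses the Haar-prior van Trees method of Wahl (2021). The upper bound in Theorem 5.1(d) adapts an argument of Halko et al. (2011). Lemma A.1 is in the tradition of Davis & Kahan (1970). Lemma A.3 is a Wishart-type estimate of the kind studied by Cai et al. (2020) and Brailovskaya & van Handel (2022).

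## 3 Preliminaries

**Problem Setup.** Let $v\in\mathbb R^d$ be a unit vector, $d\ge2$, and put $P_S=I-vv^\top$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Matrix norms are operator norms unless marked $F$. Except where we say otherwise, we use the two assumptions of Zhou et al. (2026).

**Assumption 3.1 (Straight quadratic valley).** The loss is
$$L(w)=\ell\big(v^\top(w-w_\star)\big)+\tfrac12(w-w_\star)^\top H(w-w_\star).$$
Here $\ell$ is $C^2$, $Hv=0$, and $H$ has orthonormal eigenvectors $q_1,\dots,q_{d-1}\perp v$ with eigenvalues $\lambda_j\in[\mu,L_S]$, where $\mu>0$.

**Assumption 3.2 (Late-stage dynamics).** The iterates satisfy
$$w_{k+1}=w_k-\eta\nabla L(w_k)-\eta\mu_Fv+\eta g_k,\qquad 0<\eta\le 1/L_S,\tag{1}$$
with i.i.d. $g_k\sim\mathcal N(0,\sigma^2P_S)$ and $\sigma>0$. The initial river coordinate is deterministic, and the mountain coordinates are stationary.

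**Checkpoints.** Fix $N\ge1$ and $K\ge2$, and set $n=N+K-1$. We observe $w^{(m)}=w_{mT}$ for $0\le m<n$. The sequences $u^{(j)}_m=q_j^\top(w^{(m)}-w_\star)$ are independent centered Gaussian AR(1) processes with covariances $\gamma_ja_j^{|m-m'|}$. We write
$$\gamma_j=\frac{\eta\sigma^2}{2\lambda_j-\eta\lambda_j^2},\qquad a_j=(1-\eta\lambda_j)^T,\qquad \beta_j=1-a_j .$$

**Baseline: Merged PCA.** The merged checkpoints are $\bar w^{(s)}=\frac1N\sum_{i<N}w^{(s+i)}$ for $0\le s<K$. Their first principal component is $\hat u_1$. We call the windows *balanced* if $N=\lceil n/2\rceil$ and $K=\lfloor n/2\rfloor+1$.

Let $\sigma_{\rm sig}^2$ be the empirical variance of the $K$ numbers $v^\top\bar w^{(s)}$. Let $\sigma_{\rm noise}^2$ be the top eigenvalue of the expected empirical covariance of the vectors $P_S\bar w^{(s)}$. Define
$$\rho=\sigma_{\rm sig}^2/\sigma_{\rm noise}^2,\qquad \Delta^2=12\sigma_{\rm sig}^2/(K^2-1).$$

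*Constant drift* means that $\ell'$ is constant, as in Lemma C.9 of Zhou et al. In that case we orient $v$ along the motion, and $\Delta=T\eta|\ell'+\mu_F|$ is the advance per checkpoint.

**Minimax Risk.** Under constant drift, let
$$\mathcal R_n=\inf_{\tilde v}\ \sup_{w_\star,\,(v,q_1,\dots,q_{d-1})}\mathbb E\sin^2\angle(\tilde v,v).$$
The infimum is over all measurable unit-vector functions of the $n$ raw checkpoints. The supremum is over offsets and orthonormal frames. All scalar parameters, including the spectrum, are fixed and may be known to the estimator.

## 4 Main Findings

Two quantities govern the results:
$$\psi_j=\frac{\gamma_j\beta_j}{n(1+n\beta_j)(1+K\beta_j)},\qquad \nu_j=\frac{\gamma_j\beta_j}{n(1+n\beta_j)^2}.$$
We always have $\nu_j\le\psi_j$, and $\nu_j\asymp\psi_j$ for balanced windows.

### 4.1 The Error of Merged PCA

**Theorem 4.1 (Sharp alignment rate).** Suppose $\Delta>0$, and let $V=\Delta^{-2}\sum_j\psi_j$.

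(a) If $K\le2N$, then $\mathbb E\sin^2\angle(\hat u_1,v)\lesssim\min\{1,V\}$.

(b) For any $N,K$ with $\rho>1$, we have $\mathbb E\sin^2\angle(\hat u_1,v)\lesssim\big(\frac{\rho}{\rho-1}\big)^2\min\{1,V\}$.

(c) Under constant drift, for any $N,K$, we have $\mathbb E\sin^2\angle(\hat u_1,v)\gtrsim\min\{1,V\}$.

The proof is in Appendix A.2, which also gives upper bounds for $1/L_S<\eta<2/L_S$.

If only $\Delta$ grows, then $\rho\propto\Delta^2$ and the root mean squared error is of order $\rho^{-1/2}$. The constant in the earlier bound $C/(\rho-1)$ must therefore grow at least like $\sqrt\rho$.

The same estimates quantify the gain from extrapolation.

**Corollary 4.2 (Loss reduction).** Suppose $\Delta>0$, $K\le2N$ and $|\ell''|\le b$. Let $G$ be the value of $|\ell'|$ at $\bar w^{(K-1)}$. Put $V_H=\Delta^{-2}\sum_j\lambda_j\psi_j$ and $Q=\sum_j2\lambda_j\gamma_j/(N\beta_j)$. For a universal constant $C$, exact line search from $\bar w^{(K-1)}$ along $\pm\hat u_1$ lowers the expected loss by at least
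$$\frac{\big(G(1-CV)-\sqrt{CQV_H}\big)_+^2}{2(b+CV_H)}.$$

**Does a High Explained Variance Certify Alignment?** It does not. Merge a driftless isotropic Gaussian random walk with unit steps, using $N=8$ and $K=5$. In each coordinate, the merged increments have covariance $(8-|i-j|)/64$. As $d\to\infty$, the centered Gram matrix divided by $d$ converges to a matrix with trace $71.6/64$ and Rayleigh quotient $68.6/64$ at $(-2,-1,0,1,2)$. The first component thus explains at least $95.8\%$ of the variance. So exceeding $94\%$, as Zhou et al. report for these windows, does not by itself imply a drift.

### 4.2 Optimality under Isotropic Noise

We now allow the noise to act along the river as well.

**Theorem 4.3 (Balanced PCA attains the minimax rate).** Assume constant drift, $n\ge8$, and $g_k\sim\mathcal N(0,\sigma^2I)$. Let $\Delta=T\eta|\ell'+\mu_F|\ge0$ and $\omega^2=T\eta^2\sigma^2$. Then
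$$\mathcal R_n\asymp\min\left\{1,\ \frac{\sum_j\nu_j}{\Delta^2+\omega^2/n}\right\},$$
and merged PCA with balanced windows attains this rate.

The proof is in Appendix A.3. The estimator uses no knowledge of the spectrum, the noise level or the drift.

### 4.3 Curved and Non-Quadratic Valleys

The next theorem uses neither Assumption 3.1 nor Assumption 3.2.

**Theorem 4.4 (Alignment in a general valley).** Run (1) from a deterministic $w_0$, with i.i.d. centered noise of finite variance. Suppose the iterates stay in a slab $\{w:v^\top w\in J\}$, where $J$ is an open interval, possibly $\mathbb R$. Suppose that on this slab $L$ is $C^2$ and
$$\mu P_S\preceq P_S\nabla^2L\,P_S\preceq L_SP_S,\qquad \|P_S\nabla^2L\,v\|\le\kappa\mu .$$
Let $D_0$ be the distance from $w_0$ to the minimizer of $L$ on $w_0+v^\perp$, and set
$$\bar\gamma=\frac{\eta\,\mathbb E\|P_Sg_0\|^2}{\mu},\qquad \bar\beta=1-(1-\eta\mu)^T,\qquad R=\max_{k\le(n-1)T}|v^\top(w_k-w_0)|.$$
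Then, for all $N,K$,
$$\Big(\mathbb E\big(\sigma_{\rm sig}\sin\angle(\hat u_1,v)-\kappa R\big)_+^2\Big)^{1/2}\le\sqrt{\frac{2\bar\gamma}{N\bar\beta}}+\frac{D_0+\sqrt{\bar\gamma}}{N\bar\beta}.$$

The proof is in Appendix A.4. By the implicit function theorem, the cross-sectional minimizers form a curve whose tangents are within angle $\kappa$ of $v$.

To read the bound, take balanced windows with $n\bar\beta\ge1$ and $D_0^2\le\bar\gamma$. On trajectories with $\sigma_{\rm sig}\asymp R\asymp n\Delta$ for a fixed $\Delta$, the mean squared error is $\lesssim\bar\gamma/(\Delta^2n^3\bar\beta)+\kappa^2$. The first term is the rate of Theorem 4.1 when every $\lambda_j$ equals $\mu$.

## 5 Min-Merge

We return to mountain-only noise, with constant drift $\Delta>0$. Let $X\in\mathbb R^{d\times(n-1)}$ have the increments $w^{(m)}-w^{(m-1)}$ as columns. Every affine combination of them has river component exactly $\Delta$, so the shortest one carries the least noise.

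**Step 1. Merge the increments.** Compute $\hat x=\arg\min\{\|x\|:x=Xp,\ \mathbf 1^\top p=1\}$.

**Step 2. Normalize.** Return $\hat v=\hat x/\|\hat x\|$.

When $X^\top X$ is invertible, $\hat v$ is proportional to $X(X^\top X)^{-1}\mathbf 1$. As with PCA, only a small Gram matrix is needed.

**Theorem 5.1 (Min-Merge is exactly minimax).** Index the mountain directions so that $\nu_1\ge\nu_2\ge\cdots$.

(a) On every trajectory, $\hat v$ is the unit vector closest to $v$ in the span of the increments. In particular, it is at least as accurate as $\hat u_1$ for every choice of windows. If $d<n$, then $\hat v=v$ almost surely.

(b) Among all unit-vector estimators $\tilde v$, the estimator $\hat v$ minimizes the worst-case value of $\mathbb E\|\tilde v-v\|^2$. If $d>n$, then also $\mathbb E\sin^2\angle(\hat v,v)\le2\mathcal R_n$.

(c) For every spectrum,
$$\min\Big\{1,\Delta^{-2}\sum_{j>n-2}\nu_j\Big\}\lesssim\mathbb E\sin^2\angle(\hat v,v)\lesssim\min\Big\{1,\Delta^{-2}\sum_{j\ge1}\nu_j\Big\}.$$

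(d) If all $a_j\le\frac12$, then for every $0\le k\le n-4$,
$$\mathbb E\sin^2\angle(\hat v,v)\lesssim\frac{n}{n-3-k}\cdot\frac1{\Delta^2}\sum_{j>k}\nu_j .$$

The proof is in Appendix A.5. The theorem distinguishes two regimes.

**Diffuse noise.** Suppose $d>n$ and the first $n-2$ terms carry at most half of $\sum_j\nu_j$. Then $\mathcal R_n\asymp\min\{1,\Delta^{-2}\sum_j\nu_j\}$, and balanced PCA attains this rate.

**Concentrated noise.** Take $\lambda_j=\mu j^p$ with $p>1$. Suppose $d\ge2n\ge16$, $T\ge1/(\eta\mu)$ and $\gamma_1\le\Delta^2n^3$. Then $\nu_j\asymp\gamma_1j^{-p}n^{-3}$. Theorems 4.1(c) and 5.1, with $k=\lfloor n/2\rfloor$, give
$$\mathbb E\sin^2\angle(\hat u_1,v)\gtrsim\frac{\gamma_1}{\Delta^2n^3}\quad\text{for all windows},\qquad \mathbb E\sin^2\angle(\hat v,v)\asymp\mathcal R_n\asymp_p\frac{\gamma_1}{\Delta^2n^{p+2}}.$$
Here merged PCA loses a factor of order at least $n^{p-1}$.

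**Implications for Hyperparameters.** For weakly correlated checkpoints, meaning all $a_j\le\frac12$,
$$V\asymp\frac{\sum_j\gamma_j}{\Delta^2K(N+K)^2}.$$

- **Window size $N$.** For $N\ge K$, the squared error falls like $N^{-2}$. This is faster than the earlier scaling $\rho\propto N(KT)^2$ suggests, because noise shared by all windows cancels on centering.
- **PCA window $K$.** For a fixed number $n$ of checkpoints, $V\propto1/K$ up to constants. Keeping $K$ bounded loses a factor of order $n$ against balanced windows.
- **Interval $T$.** If $T$ is so short that $n\beta_j\le1$, then $\psi_j\asymp\gamma_j\beta_j/n$. For such directions, the split between $N$ and $K$ affects only constants.

## 6 Conclusion and Future Works

We determined the error of the direction used by Extra-Merge, showed when it is minimax optimal, and gave an exactly minimax alternative for mountain-only noise.

The optimality results assume constant drift and Gaussian noise. The advantage of Min-Merge relies on a noiseless river: by Theorem 4.3, no estimator beats the rate of balanced PCA under isotropic noise. The two bounds in Theorem 5.1(c) do not match for every spectrum, although part (b) always identifies an optimal estimator. Intermediate levels of river noise and adaptive optimizers remain to be studied. We report no experiments.

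## Appendix A: Proofs

### A.1 Problem Setting and Basic Lemmas

**Notation.** Let $B\in\mathbb R^{K\times n}$ take sliding averages and then center them. The averaging matrix has nonnegative entries, with row and column sums at most one, so $\|B\|\le1$. The centered merged checkpoints are the columns of
$$Y=v\tau^\top+E,\qquad v^\top E=0,\qquad\|\tau\|^2=K\sigma_{\rm sig}^2 .$$
The rows $q_j^\top E$ are independent with laws $\mathcal N(0,M_j)$, where $M_j=B\Sigma_jB^\top$ and $\Sigma_j=\operatorname{Cov}(u^{(j)})$.

Define the ramp $x^\circ\in\mathbb R^n$ and the least-squares slope weights $h\in\mathbb R^K$ by
$$x^\circ_m=m-\frac{n-1}2,\qquad h_s=\frac{12}{K(K^2-1)}\Big(s-\frac{K-1}2\Big).$$
Then $h^\top Bx^\circ=1$. Write $\theta\in[0,\pi/2]$ for the angle between the lines of $\hat u_1$ and $v$.

**A Gaussian inequality.** Any Gaussian vector $\xi$, centered or not, satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. The Paley–Zygmund inequality then gives
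$$\mathbb E\min\{1,\|\xi\|^2\}\ge\tfrac1{24}\min\{1,\mathbb E\|\xi\|^2\}.\tag{2}$$

**AR(1) estimates.** We drop the index $j$. Row sums and Bernoulli's inequality give
$$\|\Sigma\|\le2\gamma/\beta,\qquad\operatorname{Var}(u_m-u_{m'})\le2\gamma\min\{1,n\beta\}.\tag{3}$$
Put $\zeta=\gamma(1-a^2)\ge\gamma\beta$. The Markov factorization of the density gives $\zeta x^\top\Sigma^{-1}x=(1-a^2)x_0^2+\sum_m(x_{m+1}-ax_m)^2$. Expanding,
$$\zeta\,x^\top\Sigma^{-1}x=a\sum_m(x_{m+1}-x_m)^2+\beta^2\|x\|^2+a\beta(x_0^2+x_{n-1}^2).\tag{4}$$
For $x=x^\circ$, the right side is at most $n(1+n\beta)^2$. Cauchy–Schwarz gives $c^\top\Sigma c\ge(c^\top x)^2/(x^\top\Sigma^{-1}x)$. Therefore
$$x^{\circ\top}\Sigma^{-1}x^\circ\le1/\nu,\qquad\text{and}\qquad c^\top\Sigma c\ge\nu\ \text{ whenever }c^\top x^\circ=1.\tag{5}$$

**Lemma A.1 (Two-sided perturbation).** Let $\tau\ne0$ and $\Gamma\succeq0$. Then:

(i) $\|\tau\|\sin\theta\le\|E\|$;

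(ii) $(\|\tau\|^2-\|\Gamma\|)\sin\theta\le\|E\tau\|+\|EE^\top-\Gamma\|$;

(iii) $\sin^2\theta\ge\frac18\min\{1,\|E\tau\|^2/\|\tau\|^4\}$.

*Proof.* Let $\Lambda=\|Y\|^2$, so that $\Lambda\ge\max\{\|\tau\|^2,\|E\|^2\}$. We have $\sqrt\Lambda\,\hat u_1=Yf$ for a unit vector $f$. Hence $\sqrt\Lambda\sin\theta\le\|E\|$, which gives (i), and also $\sqrt\Lambda\cos\theta\le\|\tau\|$.

Applying $P_S$ to $YY^\top\hat u_1=\Lambda\hat u_1$ yields
$$(\Lambda I-EE^\top)P_S\hat u_1=(v^\top\hat u_1)E\tau .$$
Adding $(EE^\top-\Gamma)P_S\hat u_1$ to both sides and taking norms proves (ii).

Since $0\preceq\Lambda I-EE^\top\preceq\Lambda I$, the same identity gives $\Lambda\sin\theta\ge\|E\tau\|\cos\theta$. Multiplying by $\cos^2\theta$ gives $\|\tau\|^2\sin\theta\ge\|E\tau\|\cos^3\theta$. Either $\sin^2\theta\ge\frac12$ or $\cos^6\theta\ge\frac18$, and (iii) follows. ∎

**Lemma A.2 (Merged mountain noise).** For each mountain direction, $\|M\|\lesssim K^3\psi$ and $h^\top Mh\gtrsim\psi$. If $K\le2N$, then also $\operatorname{tr}M\lesssim K^3\psi$.

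*Proof.* Let $\bar u_s$ denote the sliding averages of $u$. Since $K\le n$,
$$\psi\asymp\frac{\gamma}{n^2}\min\Big\{n\beta,1,\frac1{K\beta}\Big\}.$$
We also use the identity $\operatorname{tr}M=\frac1K\sum_{s<r}\operatorname{Var}(\bar u_r-\bar u_s)$.

*Upper bounds for $K\le2N$.* Here $N\asymp n$. For $s<r$,
$$\bar u_r-\bar u_s=\frac1N\sum_{i=s}^{r-1}(u_{i+N}-u_i).$$
By (3) and the triangle inequality in $L^2$, the variance is at most $2\gamma(K/N)^2\min\{1,n\beta\}$. The coefficient vector has at most $2K$ nonzero entries, each equal to $\pm1/N$. So the variance is also at most $4\gamma K/(N^2\beta)$. Summing over pairs gives $\|M\|\le\operatorname{tr}M\lesssim K^3\psi$.

*Upper bound for $K>2N$.* Here $K\asymp n$. The difference $\bar u_r-\bar u_s$ is an average of the differences $u_{r+i}-u_{s+i}$. Hence $\|M\|\le\operatorname{tr}M\le K\gamma\min\{1,n\beta\}$. Also $\|M\|\le\|\Sigma\|\le2\gamma/\beta$. Together these give $\|M\|\lesssim K^3\psi$.

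*Lower bound.* If $K>N/2$ or $N\beta<8$, then $1+n\beta\lesssim1+K\beta$. In that case (5) gives $h^\top Mh\ge\nu\gtrsim\psi$.

Otherwise set $l=\lceil1/\beta\rceil\le2/\beta\le N/4$. Define $x_m=1$ for $m\ge N$ and $x_m=(1-(N-m)/l)_+$ for $m<N$. For $s\le K-2$ we have $x_s=0$ and $x_{s+N}=1$. The sliding averages of $x$ therefore increase by $1/N$ at every step, so $h^\top Bx=1/N$. By (4),
$$\zeta x^\top\Sigma^{-1}x\le1/l+\beta^2(K+l)+\beta\le\beta(4+K\beta).$$
Cauchy–Schwarz now gives $h^\top Mh\ge\gamma/(N^2(4+K\beta))\ge\psi/4$. ∎

**Lemma A.3 (Covariance concentration).** Let $S=\sum_j\|M_j\|$ and $A=\|\mathbb EEE^\top\|$. Then
$$\mathbb E\|EE^\top-\mathbb EEE^\top\|^2\lesssim S(A+S).$$

*Proof.* Work in the basis $(q_j)$, ordered so that $m_j=\|M_j\|$ is nonincreasing. Denote the left side by $\delta^2$, and let $E'$ be an independent copy of $E$. The matrices $(E\pm E')/\sqrt2$ are again independent copies of $E$. Jensen's inequality therefore gives
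$$\delta^2\le\mathbb E\|EE^\top-E'E'^\top\|^2\le4\,\mathbb E\|EE'^\top\|^2 .$$

Partition the indices into dyadic blocks $[2^l,2^{l+1})$. Let $W$ be the block lower triangular part of $EE'^\top$, including the diagonal blocks. Its $l$-th row block $W_l$ has at most $2^l$ rows and at most $2^{l+1}$ nonzero columns.

Given $E'$, the rows of $W_l$ are independent centered Gaussians with covariances at most $m_{2^l}\|E'\|^2I$. We can add independent Gaussians to make the covariances equal to this bound. By Jensen's inequality, this can only increase the expected squared norm. A standard Gaussian $p\times q$ matrix has expected squared norm $\lesssim p+q$. Thus
$$\mathbb E\|W\|^2\le\sum_l\mathbb E\|W_l\|^2\lesssim\sum_l2^lm_{2^l}\,\mathbb E\|E'\|^2\le2S\,\mathbb E\|E\|^2 .$$

The remaining part of $EE'^\top$ satisfies the same bound, by using column blocks and conditioning on $E$. Since $\mathbb E\|E\|^2\le A+\delta$, we get $\delta^2\lesssim S(A+\delta)$. This implies the claim. ∎

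### A.2 Theorem 4.1: The Sharp Alignment Rate

*Proof.* The vector $\tau$ is deterministic, with $\|\tau\|^2\asymp K^3\Delta^2$.

(a) Lemmas A.1(i) and A.2 give $\mathbb E\sin^2\theta\le\sum_j\operatorname{tr}M_j/\|\tau\|^2\lesssim V$.

(b) We have $A=\|\tau\|^2/\rho$ and $\mathbb E\|E\tau\|^2\le S\|\tau\|^2$. Lemma A.2 gives $S\lesssim V\|\tau\|^2$. Apply Lemma A.1(ii) with $\Gamma=\mathbb EEE^\top$, followed by Lemma A.3:
$$(1-1/\rho)^2\,\mathbb E\sin^2\theta\lesssim V+V^2 .$$
This proves the claim for $V\le1$. For $V>1$ it is trivial.

(c) Under constant drift, $\tau/\|\tau\|^2=h/\Delta$. Lemma A.2 gives $\mathbb E\|Eh/\Delta\|^2\gtrsim V$. Now apply Lemma A.1(iii) and (2). ∎

*Larger steps.* For $\eta<2/L_S$, some $a_j$ may be negative. For those directions, replace (3) by $\|\Sigma\|\le2\gamma/(1-|a|)$ and $\operatorname{Var}(u_m-u_{m'})\le4\gamma$. The same proof gives (a) and (b), with the corresponding $\psi_j$ replaced by $\gamma_j/\big(n^2(1+K(1-|a_j|))\big)$.

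*Proof of Corollary 4.2.* Write $\bar w=\bar w^{(K-1)}$ and $\bar z=P_S(\bar w-w_\star)$. Choose $u=\pm\hat u_1$ with its river component pointing downhill. For $x\ge0$,
$$L(\bar w+xu)-L(\bar w)\le-xG\cos\theta+x\,\bar z^\top Hu+\tfrac{x^2}2(b+u^\top Hu).$$
As in Lemma A.1(i), $u^\top Hu\le\|H^{1/2}E\|_F^2/\|\tau\|^2$. Lemma A.2 therefore gives $\mathbb E\,u^\top Hu\le CV_H$. By (3), $\mathbb E\,\bar z^\top H\bar z\le Q$, so $\mathbb E|\bar z^\top Hu|\le\sqrt{CQV_H}$. Finally, $\mathbb E\cos\theta\ge1-\mathbb E\sin^2\theta\ge1-CV$. Take expectations and optimize over deterministic $x\ge0$. ∎

### A.3 Theorem 4.3: The Minimax Rate under Isotropic Noise

*Proof.* The river increments $y_m=v^\top(w^{(m)}-w^{(m-1)})$ are i.i.d. $\mathcal N(\Delta,\omega^2)$. They are independent of the mountain coordinates.

**Upper bound.** Use balanced windows, so that $5\le K\le N+1$. Lemmas A.1(i) and A.2, together with independence, give
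$$\mathbb E\sin^2\theta\lesssim n^3\Big(\sum_j\nu_j\Big)\,\mathbb E\|\tau\|^{-2}.$$
It suffices to prove
$$\mathbb E\|\tau\|^{-2}\lesssim\min\{(n^2\omega^2)^{-1},(n^3\Delta^2)^{-1}\}.\tag{6}$$

Let $D_2\in\mathbb R^{(K-2)\times K}$ be the second-difference matrix. Then $(D_2\tau)_r=(y_{r+N}-y_r)/N$ for $1\le r\le K-2$. These entries involve disjoint increments, so they are i.i.d. $\mathcal N(0,2\omega^2/N^2)$.

Let $\mathcal T$ be the $(K-2)\times(K-2)$ tridiagonal matrix with entries $(-1,2,-1)$. Its eigenvalues are $4\sin^2\frac{i\pi}{2(K-1)}$. The matrix $D_2D_2^\top-\mathcal T^2$ is positive semidefinite of rank two. For $K\ge7$, interlacing shows that the third smallest eigenvalue of $D_2D_2^\top$ is at most $(5\pi/(K-1))^4$. For $K=5,6$ it is at most $16$. Hence
$$\|\tau\|^2\ge(D_2\tau)^\top(D_2D_2^\top)^{-1}D_2\tau\gtrsim n^2\omega^2\chi,$$
where $\chi$ is chi-squared with three degrees of freedom. Since $\mathbb E\chi^{-5/4}<\infty$, the first bound in (6) follows.

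For the second bound, let $\Delta>0$. By summation by parts, $h^\top\tau$ is a convex combination of the increments of $\tau$. It is therefore Gaussian with mean $\Delta$ and variance at most $\omega^2/N$. On the event $h^\top\tau\ge\Delta/2$, we have $\|\tau\|^2\gtrsim n^3\Delta^2$. The complement has probability at most $e^{-N\Delta^2/(8\omega^2)}$. Hölder's inequality with exponents $5/4$ and $5$ gives
$$\mathbb E\|\tau\|^{-2}\lesssim\frac1{n^3\Delta^2}+\frac{e^{-N\Delta^2/(40\omega^2)}}{n^2\omega^2}\lesssim\frac1{n^3\Delta^2}.$$

**Reduction to increments.** Give the frame $O=(v,q_1,\dots,q_{d-1})$ the Haar prior on the orthogonal group. Independently draw $w_\star\sim\mathcal N(0,r^2I)$. Let $X$ be the matrix of increments.

The laws of $(w^{(0)},X,O)$ and $(w_\star,X,O)$ differ in total variation by at most $\mathbb E\|w^{(0)}-w_\star\|/r$. This tends to zero as $r\to\infty$. The loss is bounded and $w_\star$ is independent of $(X,O)$. It thus suffices to bound from below the Bayes risk of estimators $\tilde v(X)$.

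**Lower bound.** Put $\alpha_0=\tilde v^\top v$ and $\alpha_j=\tilde v^\top q_j$. Rotate $(v,q_j)$ to $(v\cos\phi+q_j\sin\phi,\ q_j\cos\phi-v\sin\phi)$. Let $\mathcal S_j$ be the score of $X$ for this rotation at $\phi=0$, and let $I_j=\mathbb E\mathcal S_j^2$.

By Haar invariance, the Bayes expectation of $\alpha_0\alpha_j$ does not depend on $\phi$. The integrand is a bounded function times a smooth Gaussian density, so we may differentiate under the integral. This gives
$$\mathbb E(\alpha_0^2-\alpha_j^2)=\mathbb E[\alpha_0\alpha_j\mathcal S_j]\le\big(I_j\,\mathbb E\alpha_j^2\big)^{1/2}.$$
The Bayes risk equals $\sum_{j\ge1}\mathbb E\alpha_j^2$. If it is at most $\frac14$, the left side is at least $\frac12$ for every $j$. In all cases,
$$\mathcal R_n\ge\tfrac14\min\Big\{1,\sum_jI_j^{-1}\Big\}.\tag{7}$$

It remains to bound $I_j$. We drop the index. Let $\xi=X^\top q\sim\mathcal N(0,\Omega)$, where $\Omega=D\Sigma D^\top$ and $D$ is the first-difference matrix. To first order, the rotation sends $(y,\xi)$ to $(y+\phi\xi,\ \xi-\phi y)$. Thus
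$$\mathcal S=\xi^\top\big[\Delta\Omega^{-1}\mathbf 1+(\Omega^{-1}-\omega^{-2}I)(y-\Delta\mathbf 1)\big],$$
and
$$\mathbb E\mathcal S^2=\Delta^2\mathbf 1^\top\Omega^{-1}\mathbf 1+\omega^2\operatorname{tr}\Omega^{-1}+\omega^{-2}\operatorname{tr}\Omega-2(n-1).$$

For every $x$ we have $(Dx)^\top\Omega^{-1}Dx\le x^\top\Sigma^{-1}x$. Taking $x=x^\circ$ and using (5) gives $\mathbf 1^\top\Omega^{-1}\mathbf 1\le1/\nu$. Taking $x$ to be a step from $-\frac12$ to $\frac12$ and using (4) gives
$$(\Omega^{-1})_{mm}\le(a+n\beta^2/4+\beta/2)/\zeta .$$

Next, $\zeta=\eta^2\sigma^2\sum_{i<T}(1-\eta\lambda)^{2i}$. So $\zeta\le\omega^2$, and the AM–GM inequality gives $\zeta\ge a\omega^2$. Also $\Omega_{mm}=2\zeta/(2-\beta)\le\omega^2(1+\beta)$. Combining these bounds,
$$\mathbb E\mathcal S^2\le\frac{\Delta^2}\nu+\frac{\omega^2}\zeta\Big(\frac{n^2\beta^2}4+\frac{n\beta}2\Big)+n\beta\le\frac{\Delta^2}\nu+\frac{\omega^2(1+n\beta)^2}{\zeta}\le\frac{\Delta^2+\omega^2/n}\nu .$$
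Substituting into (7) completes the proof. ∎

### A.4 Theorem 4.4: Alignment in a General Valley

*Proof.* Put $z_k=P_Sw_k$ and $t_0=v^\top w_0$. On $v^\perp$, define
$$F(z)=z-\eta P_S\nabla L(t_0v+z).$$
This map is a $(1-\eta\mu)$-contraction. Its fixed point $z^*$ is the cross-sectional minimizer.

Consider the chain $z'_{k+1}=F(z'_k)+\eta P_Sg_k$. Its kernel contracts the 2-Wasserstein distance, so it has a stationary law with finite second moment. Draw $z_0'$ from this law, independently of the noise. Stationarity gives
$$\mathbb E\|z_0'-z^*\|^2\le\frac{\eta^2\,\mathbb E\|P_Sg_0\|^2}{1-(1-\eta\mu)^2}\le\bar\gamma .$$

The map $z\mapsto\mathbb E[z_k'\mid z_0'=z]$ is $(1-\eta\mu)^k$-Lipschitz. A Lipschitz map multiplies total variance by at most the square of its constant. By Cauchy–Schwarz,
$$\big|\mathbb E\langle z_0'-\mathbb Ez_0',\ z_k'-\mathbb Ez_0'\rangle\big|\le(1-\eta\mu)^k\bar\gamma .$$
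Summing these covariances shows that the merged checkpoints of this chain satisfy $\mathbb E\|\bar z_s'-\mathbb Ez_0'\|^2\le2\bar\gamma/(N\bar\beta)$.

The bound on $P_S\nabla^2L\,v$ gives, for $k<(n-1)T$,
$$\|z_{k+1}-z_{k+1}'\|\le(1-\eta\mu)\|z_k-z_k'\|+\eta\mu\kappa R .$$
Iterating and then averaging yields $\|\bar z_s-\bar z_s'\|\le\|z_0-z_0'\|/(N\bar\beta)+\kappa R$.

Lemma A.1(i) is deterministic, and it holds trivially when $\tau=0$. The empirical mean minimizes the sum of squared distances, so
$$\sigma_{\rm sig}\sin\theta\le\frac{\|E\|_F}{\sqrt K}\le\Big(\frac1K\sum_s\|\bar z_s'-\mathbb Ez_0'\|^2\Big)^{1/2}+\frac{\|z_0-z_0'\|}{N\bar\beta}+\kappa R .$$
Subtract $\kappa R$, take positive parts and $L^2$ norms, and use $(\mathbb E\|z_0-z_0'\|^2)^{1/2}\le D_0+\sqrt{\bar\gamma}$. ∎

### A.5 Theorem 5.1: Optimality of Min-Merge

*Proof.* **(a)** Let $P$ be the orthogonal projection onto the column space of $X$. Constant drift gives $X^\top v=\Delta\mathbf 1$, so $\hat x\ne0$. The optimality condition for $\hat x$ is $X^\top\hat x=\|\hat x\|^2\mathbf 1$. Hence
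$$Pv=\Delta\hat x/\|\hat x\|^2,\qquad \hat v=Pv/\|Pv\|.$$
This is the closest unit vector to $v$ in the column space, and that space contains $\pm\hat u_1$.

In the frame $O$, the rows of $X$ are $\Delta\mathbf 1^\top$ and $d-1$ independent nondegenerate Gaussian vectors in $\mathbb R^{n-1}$. If $d<n$, they are almost surely linearly independent, and then $P=I$.

**(b)** Use the Haar prior and the reduction to increments from Appendix A.3, which applies to any bounded loss. Write $X=O\Xi$ and $v=Oe_1$, with $\Xi$ independent of $O$.

Given $\Xi$, draw $O'$ independently of $O$ and uniformly among the orthogonal maps that fix every column of $\Xi$. Then $(\Xi,OO')$ has the same law as $(\Xi,O)$, and $OO'\Xi=X$. It follows that, given $X$, the vector $v-Pv$ is uniform on a centered sphere in the range of $I-P$. By (a), $Pv$ is a function of $X$.

Every unit-vector estimator therefore satisfies
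$$\mathbb E\,\tilde v^\top v=\mathbb E\,\tilde v^\top Pv\le\mathbb E\|Pv\|=\mathbb E\,\hat v^\top v .$$
So $\hat v$ is Bayes optimal for the loss $\|\tilde v-v\|^2=2-2\tilde v^\top v$. Its risk does not depend on $(w_\star,O)$, so it is minimax.

If $d>n$, the range of $I-P$ has dimension at least two. Then
$$\mathbb E[(\tilde v^\top v)^2\mid X]\le\|P\tilde v\|^2\|Pv\|^2+\tfrac12\|(I-P)\tilde v\|^2\le\max\{\|Pv\|^2,\tfrac12\}.$$
Thus $\mathcal R_n\ge\frac12\mathbb E(1-\|Pv\|^2)=\frac12\mathbb E\sin^2\angle(\hat v,v)$.

**(c)** The upper bound follows from (a) and Theorem 4.1(a) with balanced windows.

For the lower bound, note that the affine combinations of increments are exactly the vectors $\sum_mc_mw^{(m)}$ with $c^\top\mathbf 1=0$ and $c^\top x^\circ=1$. Write $c=c^\circ+Ub$. Here $c^\circ=x^\circ/\|x^\circ\|^2$, and the $n-2$ columns of $U$ form an orthonormal basis of $\{\mathbf 1,x^\circ\}^\perp$.

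Let $Z$ have rows $u^{(j)}$, and put $g=Zc^\circ$ and $W=ZU$. Then
$$\Delta^2\tan^2\angle(\hat v,v)=\min_b\|g+Wb\|^2=\|\Pi g\|^2,\tag{8}$$
where $\Pi$ projects onto the orthogonal complement of the range of $W$.

Given $W$, the entries $g_j$ are independent Gaussians. Their variances are $\min_b(c^\circ+Ub)^\top\Sigma_j(c^\circ+Ub)$, which is at least $\nu_j$ by (5). The diagonal entries of $I-\Pi$ lie in $[0,1]$ and sum to at most $n-2$. Hence
$$\mathbb E[\|\Pi g\|^2\mid W]\ge\sum_j\Pi_{jj}\nu_j\ge\sum_{j>n-2}\nu_j .$$
Use $\sin^2\ge\frac12\min\{1,\tan^2\}$ and apply (2) conditionally on $W$.

**(d)** If $k\ge d-1$, then $d<n$ and the error is zero by (a). The case $k=0$ follows from (c). So assume $1\le k<d-1$.

The spectrum of $\Sigma_j/\gamma_j$ lies in the range of the AR(1) spectral density, which is $[\frac{1-a_j}{1+a_j},\frac{1+a_j}{1-a_j}]\subset[\frac13,3]$. Form $(\tilde g,\tilde W)$ from the first $k$ rows of $(g,W)$, dividing row $j$ by $\sqrt{\gamma_j}$. In (8), choose
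$$b=-\tilde W^\top(\tilde W\tilde W^\top)^{-1}\tilde g .$$
This cancels the first $k$ coordinates of $g+Wb$, and $\|b\|^2=\tilde g^\top(\tilde W\tilde W^\top)^{-1}\tilde g$.

Given $\tilde g$, the rows of $\tilde W$ are independent Gaussians. Their covariances are Schur complements of matrices that are at least $\frac13I$, so they are also at least $\frac13I$. We may therefore represent $\tilde W=W_0+W_1/\sqrt3$, where $W_1$ is standard Gaussian and independent of $(\tilde g,W_0)$.

Condition on $(\tilde g,W_0)$, and rotate $\mathbb R^k$ so that $\tilde g$ is parallel to $e_1$. Then $\|b\|^2=\|\tilde g\|^2/\delta^2$, where $\delta$ is the distance from the first row of $\tilde W$ to the span of the other rows. Given those rows, $3\delta^2$ is noncentral chi-squared with $n-1-k\ge3$ degrees of freedom. It stochastically dominates the central law, so its inverse has mean at most $1/(n-3-k)$.

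Since $\mathbb E\|\tilde g\|^2\le3k\|c^\circ\|^2$ and $\|c^\circ\|^2\asymp n^{-3}$, the vector $c=c^\circ+Ub$ satisfies
$$\mathbb E\|c\|^2\le\|c^\circ\|^2\Big(1+\frac{9k}{n-3-k}\Big)\lesssim\frac1{n^3}\cdot\frac n{n-3-k}.$$
Finally, $c$ is independent of the rows $j>k$. By (8),
$$\Delta^2\,\mathbb E\tan^2\angle(\hat v,v)\le3\,\mathbb E\|c\|^2\sum_{j>k}\gamma_j .$$
Because $\beta_j\ge\frac12$, we have $\gamma_j/n^3\asymp\nu_j$, and the claim follows. ∎
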